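\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\g}{\,|\,}
\newcommand{\KL}{\mathrm{KL}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{claim}{Claim}

\begin{document}

\title{Dirichlet Process Mixtures of Generalized Linear Models:\\
Counterexamples and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the main theorem of Hannah, Blei and Powell on Dirichlet process mixtures of generalized linear models (DP-GLMs). It asserts that the regression estimate exists and converges pointwise under Kullback--Leibler support and two moment conditions. We show that the theorem is false as stated, so it has no proof at full strength. With one binary covariate and a Poisson response, its hypotheses can all hold while the estimate converges to twice the true mean. We then give a short proof of a corrected theorem. With a modified moment condition, the original conclusion holds for categorical covariates, and for continuous covariates under equicontinuity. Without equicontinuity, the estimate converges in measure for the standard kernels. The main step shows that, for these kernels, Kullback--Leibler support alone gives $L^1$ consistency, whatever the base measure.
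\end{abstract}

\section{Introduction}

We consider the problem of estimating a mean function,
\[
m_0(x)=\E[Y\g X=x],
\]
from independent covariate-response pairs. The DP-GLM of \citet{HBP}, hereafter HBP, fits a Dirichlet process mixture to the joint distribution and reports the conditional mean of the predictive distribution. Their main result, Theorem 5.1, says that this estimate converges almost surely to $m_0(x)$ at every point of a compact set.\footnote{Numbered statements of HBP refer to the arXiv text. We make no claim about the wording of the revised journal version.}

That statement cannot be proved, because it is false. There are two separate obstacles. First, a moment bound under the prior need not survive conditioning on the data. Second, weak convergence of densities does not control their values at a point. We give a short counterexample for each, and a third in which the base measure has full support but the estimate does not exist.

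Our goal is then to recover as much of the theorem as we can by a simple argument. We use one principle, due to Schwartz and Barron: an event that is exponentially unlikely under the model has vanishing posterior probability. Applied to one sample average, it gives weak convergence. Applied to one well-chosen set, it gives $L^1$ convergence. The proof needs no metric entropy calculation, no lower bound on the bandwidths and no tail condition on the base measure. A one-line bound over the clusters then carries the convergence over to the mean.

Section \ref{sec:related} discusses earlier work, and Section \ref{sec:background} collects the standard facts we use. Section \ref{sec:model} defines the model and the estimate. Section \ref{sec:theory} gives the counterexamples, the corrected theorem and its applications. Section \ref{sec:conclusions} says what remains open. The proofs are in the Appendix.

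\section{Related work}\label{sec:related}

Regression through a joint Dirichlet process mixture was developed by \citet{MEW} for continuous responses and by \citet{SN} for classification. Pointwise asymptotics were considered by \citet{RDG} and by HBP. The survey of \citet{WIP} cites HBP for the consistency of the joint approach. We are not aware of an earlier counterexample.

\citet{Sc} obtained weak consistency from Kullback--Leibler support. For general priors this condition does not give $L^1$ consistency \citep{Ba,BSW}. For Gaussian mixtures, the usual route adds tail conditions on the prior and bounds the entropy of a sieve \citep{GGR,LPW,CD}. The work closest to our $L^1$ result is \citet{BW}. They treat univariate Gaussian location mixtures with a common scale. They obtain Hellinger consistency from Kullback--Leibler support and a logarithmic moment, when the prior on either the scale or the mixing distribution is conditionally conjugate. Our components have their own scales and regression coefficients, and our base measure is arbitrary. Neither result contains the other.

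Our ingredients are borrowed. Lemma \ref{lem:transfer} is the argument of \citet{Sc} and \citet{Ba}. Cutting the stick-breaking series after about $n/\log n$ terms is as in \citet{STG}. Measuring $L^1$ distance on a class of Scheff\'e sets is the method of \citet{DL}. That mixtures of a learnable family are learnable at nearly linear cost was shown by \citet{ABM}. The use of equicontinuity to pass from weak to pointwise convergence is classical \citep{Bo}, and Lemma \ref{lem:kl} is a variant of arguments in \citet{GGR} and \citet{WG}. What we add is the counterexamples and the way these ingredients are combined.

\section{Mathematical background}\label{sec:background}

\paragraph{Dirichlet Processes.}
Fix $\alpha>0$ and a probability measure $\G_0$. A draw $P\sim\mathrm{DP}(\alpha\G_0)$ can be written
\[
P=\sum_{j\ge1}w_j\delta_{\theta_j^*},\qquad w_j=v_j\prod_{l<j}(1-v_l),
\]
with $\theta_j^*\sim\G_0$ and $v_j\sim\mathrm{Beta}(1,\alpha)$ all independent \citep{Se}. The masses that $P$ gives to a finite partition have a Dirichlet distribution \citep{Fe}. Hence, if $U_1,\dots,U_r$ are disjoint sets of positive $\G_0$-measure and $a_1,\dots,a_r>0$ have sum less than one, then
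\begin{equation}\label{eq:support}
P(U_j)>a_j\ \text{ for all } j\le r\quad\text{with positive probability.}
\end{equation}

\paragraph{Empirical Measures.}
Let $F_n$ be the empirical measure of $n$ independent draws from $F$. Hoeffding's inequality states that, for $|g|\le1$,
\begin{equation}\label{eq:hoeffding}
\Pr\Big(\Big|\int g\,dF_n-\int g\,dF\Big|>\eta\Big)\le2e^{-n\eta^2/2}.
\end{equation}
If a class $\mathcal A$ of sets cuts out at most $s$ subsets from any $n$ points, the Vapnik--Chervonenkis (VC) inequality states that
\begin{equation}\label{eq:vc}
\Pr\Big(\sup_{A\in\mathcal A}|F_n(A)-F(A)|>\eta\Big)\le8s\,e^{-n\eta^2/32}.
\end{equation}
Sauer's lemma states that a class of VC dimension at most $V$ cuts out at most $(N+1)^V$ subsets from $N$ points. For these three facts see \citet[Chapters 8, 12 and 13]{DGL}. Our classes have jointly measurable indicators and Borel parameter sets, so the suprema are universally measurable.

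For the examples only, we use one more fact. A family of subsets of Euclidean space has finite VC dimension if it is defined by one fixed formula in the point and finitely many real parameters, built from arithmetic operations, $\exp$, $\log$ and inequalities \citep{Wi,La}.

\section{Dirichlet process mixtures of generalized linear models}\label{sec:model}

\subsection{Model formulation}

Write $z=(x,y)$. Covariates range over $\R^d$ or a finite set. Integrals are taken with respect to Lebesgue or counting measure as appropriate. A mixture component has the jointly measurable density
\[
k_\theta(z)=f_x(x\g\theta)\,f_y(y\g x,\theta),
\]
where $f_y$ is a generalized linear model and $\theta$ lies in a Borel subset $\mathcal T$ of Euclidean space with $\G_0(\mathcal T)=1$. The model draws $P\sim\mathrm{DP}(\alpha\G_0)$, and then independent observations from
\[
f_P=\int k_\theta\,P(d\theta).
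\]
We write $\Pi$ for the law of $P$ together with its stick-breaking variables.

HBP give three examples. The \emph{Gaussian model} has Gaussian covariates and a normal linear response. The \emph{multinomial model} has Gaussian covariates and a multinomial logistic response. The \emph{Poisson model} has categorical covariates and a log-linear Poisson response.

\subsection{Posterior prediction}

The data $D_n=(Z_1,\dots,Z_n)$ are in fact independent draws from a density $f_0$, and ``almost surely'' refers to this law. Put
\[
p_0(x)=\int f_0(x,y)\,dy,\qquad q_0(x)=\int yf_0(x,y)\,dy,\qquad m_0=q_0/p_0 .
\]
Let $\bar P_n=\E_\Pi[P\g D_n]$. The predictive density is $\hat f_n=\int k_\theta\,\bar P_n(d\theta)$. Define $\hat p_n$ and $\hat q_n$ from $\hat f_n$ in the same way. The estimate analyzed in Appendix A-2 of HBP is
\[
\hat m_n(x)=\E_\Pi[Y\g X=x,D_n]=\hat q_n(x)/\hat p_n(x).
\]
It \emph{exists} at $x$ if $0<\hat p_n(x)<\infty$ and $\int|y|\hat f_n(x,y)\,dy<\infty$.

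For a finite sample $S$, let $\G_0(d\theta\g S)\propto\prod_{z\in S}k_\theta(z)\,\G_0(d\theta)$. Conditioning on the partition of the data into clusters $S$ gives the standard formula \citep{Lo}
\begin{equation}\label{eq:lo}
\bar P_n=\frac1{\alpha+n}\Big(\alpha\G_0+\E_\Pi\Big[\sum_S|S|\,\G_0(\cdot\g S)\ \Big|\ D_n\Big]\Big).
\end{equation}
In particular, $\bar P_n$ and $\G_0$ have the same null sets.

\section{Asymptotic Unbiasedness of the DP-GLM}\label{sec:theory}

Write $\KL(f_0,f)=\int f_0\log(f_0/f)$. In our notation, Theorem 5.1 of HBP is the following.

\begin{claim}
Let $\C$ be compact. Suppose that
\begin{itemize}
\item[(i)] $\Pi\{\KL(f_0,f_P)<\delta\}>0$ for every $\delta>0$;
\item[(ii)] $\int|y|f_0(y\g x)\,dy<\infty$ for every $x\in\C$;
\item[(iii)] for some $\epsilon>0$, $\iint|y|^{1+\epsilon}f_y(y\g x,\theta)\,dy\,\G_0(d\theta)<\infty$ for every $x\in\C$.
\end{itemize}
Then, for $x\in\C$, almost surely $\hat m_n(x)$ exists for every $n\ge0$ and converges to $m_0(x)$.
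\end{claim}

\subsection{Counterexamples}

\begin{theorem}\label{thm:false}
The Claim is false in each of the Poisson, multinomial and Gaussian models.
\end{theorem}

None of the three examples depends on a poor choice of version of $f_0$. The first is discrete, and in the others $f_0$ is constant in $x$ near the point in question.

\paragraph{Example 1: the wrong limit.}
Take the Poisson model with one covariate in $\C=\{0,1\}$. For $j\ge1$, let $\G_0$ give mass $2^{-j}$ to the component $k_j$ under which
\[
X\sim\mathrm{Bernoulli}\big(1/(2j)\big),\qquad Y\g X\sim\mathrm{Poisson}\big(e^{X\log j}\big).
\]
Under $f_0$, let $X\sim\mathrm{Bernoulli}(1/4)$ and $Y\sim\mathrm{Poisson}(1)$ be independent.

Condition (ii) is clear. Condition (iii) holds with $\epsilon=1$, since $\sum_j2^{-j}(j+j^2)<\infty$. For (i), checking $x=0$ and $x=1$ separately gives
\[
\tfrac12k_1+\tfrac12k_j\ge(1-1/j)f_0 .
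\]
For $j\ge2$, (\ref{eq:support}) shows that with positive prior probability both components have weight above $(1-1/j)/2$. On that event $\KL(f_0,f_P)\le-2\log(1-1/j)$, which is small for large $j$.

Every component satisfies $\sum_yy\,k_j(1,y)=1/2$, so $\hat q_n(1)=1/2$ whatever the data. Weak consistency (Lemma \ref{lem:weak}) gives $\hat p_n(1)\to1/4$. Therefore, almost surely,
\[
\hat m_n(1)\longrightarrow2,\qquad\text{whereas}\qquad m_0(1)=1 .
\]

\paragraph{Example 2: a bounded response.}
Take the multinomial model with $Y\in\{0,1\}$, $X\sim N(\mu,\sigma^2)$ and log-odds $\beta_0+\beta_1X$. Under $\G_0$, let $\mu$, $\log\sigma$ and $\beta_1$ be standard normal and $\beta_0\ge0$ half-normal, all independent. Under $f_0$, let $X$ be uniform on $\C=[-1,1]$, and let $Y\sim\mathrm{Bernoulli}(1/4)$ be independent of $X$.

Conditions (ii) and (iii) are trivial. Condition (i) holds because steep slopes can produce either class on either side of the origin; see Appendix \ref{app:examples}. But every component gives $Y=1$ probability at least $1/2$ at $x=0$. Hence $\hat m_n(0)\ge1/2$ for all $n$, whereas $m_0(0)=1/4$.

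\paragraph{Example 3: full support.}
Take the Gaussian model with $X\sim N(\mu,\sigma^2)$ and $Y\g X\sim N(\beta_0+\beta_1X,\sigma_y^2)$. Let $f_0$ be uniform on $[-1,1]^2$, let $\C=[-1,1]$, and let $\G_0=(G+H)/2$. Under $H$, the variables $\mu,\beta_0,\beta_1,\log\sigma,\log\sigma_y$ are independent standard normals. For $j\ge1$, the measure $G$ gives mass $2^{-j}$ to
\[
(\mu,\sigma,\beta_0,\beta_1,\sigma_y)=(0,\ j^22^{-j},\ j,\ 0,\ 1).
\]
Conditions (ii) and (iii) hold, the latter with $\epsilon=1$. Since $\G_0$ has full support, (i) holds by Theorem \ref{thm:gaussian}(c). However,
\[
\int\beta_0\,f_x(0\g\theta)\,G(d\theta)=\frac1{\sqrt{2\pi}}\sum_{j\ge1}\frac1j=\infty .
\]
By (\ref{eq:lo}), $\int|y|\hat f_n(0,y)\,dy=\infty$, so $\hat m_n(0)$ exists for no $n$. This also contradicts Theorem 5.2 of HBP.

\paragraph{Other readings of the Claim.}
Section 4.3 of HBP computes a slightly different estimate. It forms the ratio given the latent parameters and then averages over their posterior. In Example 1 this estimate is at least $\hat m_n(1)$, by Jensen's inequality. In Example 2 it is still at least $1/2$, and in Example 3 it is infinite. Averaging over the data does not help either, since Fatou's lemma gives $\liminf_n\E_{f_0}\hat m_n(1)\ge2$ in Example 1.

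The examples locate two invalid steps in the original proof. Example 1 refutes the deduction of uniform integrability from (ii) and (iii). Example 2 refutes Lemma A-2 of HBP, which passes from weak convergence of the joint densities to convergence of the conditional density at a given $x$.

\subsection{Asymptotic Unbiasedness}

We replace (ii) and (iii) by a moment condition that persists when the base measure is updated by one cluster. For $\epsilon>0$ put $M(\theta)=\int_\C\int|y|^{1+\epsilon}k_\theta(x,y)\,dy\,dx$.
\begin{itemize}
\item[(iii$'$)] For some $\epsilon>0$ we have $\int M\,d\G_0<\infty$, and there is a function $b\ge0$ with $\int bf_0<\infty$ such that
\[
\int M(\theta)\,\G_0(d\theta\g S)\le\frac1{|S|}\sum_{z\in S}b(z)
\]
for every nonempty finite sample $S$ for which $\G_0(\cdot\g S)$ is defined.
\end{itemize}
This condition involves only the parametric model. It is automatic if $M$ is bounded, and in particular if the response is bounded. The two parts of the theorem use one regularity condition each.
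\begin{itemize}
\item[(iv)] The functions $x'\mapsto\int g(y)h(x',y)\,dy$ are finite and equicontinuous at $x$. Here $g(y)$ is $1$, $y$ or $|y|$, and $h$ ranges over $f_0$ and the kernels $k_\theta$, $\theta\in\mathcal T$.
\item[(v)] The sets $\{(z,t):w\,k_\theta(z)\ge t\}$, for $w\in[0,1]$ and $\theta\in\mathcal T$, form a class of finite VC dimension.
\end{itemize}
Condition (v) holds in all three models, for every base measure (Appendix \ref{app:examples}).

\begin{theorem}\label{thm:main}
Let $\C$ be compact, and suppose that (i) and (iii$'$) hold.
\begin{itemize}
\item[(a)] Let $x$ be an interior point of $\C$ with $p_0(x)>0$. Suppose that the covariates are categorical, or that (iv) holds at $x$. Then almost surely $\hat m_n(x)$ exists for every $n\ge0$ and converges to $m_0(x)$.
\item[(b)] Suppose that (v) holds. Then almost surely $\hat m_n(x)$ exists for every $n\ge0$ at $p_0$-almost every $x\in\C$, and
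\[
\int_\C\min\{1,|\hat m_n(x)-m_0(x)|\}\,p_0(x)\,dx\longrightarrow0 .
\]
\end{itemize}
\end{theorem}

Example 1 shows that (iii$'$) cannot be replaced by (ii) and (iii) in either part. Example 2 satisfies (iii$'$) and (v), so (iv) cannot be dropped from (a). Part (b) rests on the following result, which has no moment condition.

\begin{theorem}\label{thm:l1}
If (i) and (v) hold, then almost surely
\[
\|\hat f_n-f_0\|_1\le\E_\Pi\big[\|f_P-f_0\|_1\ \big|\ D_n\big]\longrightarrow0 .
\]
\end{theorem}

\subsection{Example: Gaussian Model}

The covariance matrix of the covariates may be diagonal or full. In the full case the kernel is $N_{d+1}(\mu,\Sigma)$. The Normal-Inverse-Wishart base measure takes $\mu\g\Sigma\sim N(\lambda,\Sigma/\nu)$, where $\Sigma$ is inverse Wishart with $a$ degrees of freedom and scale matrix $\Psi$.

\begin{theorem}\label{thm:gaussian}
Consider the Gaussian model.
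\begin{itemize}
\item[(a)] For any base measure, (i) implies that almost surely
\[
\iint|\hat f_n(y\g x)-f_0(y\g x)|\,dy\;p_0(x)\,dx\longrightarrow0 .
\]
\item[(b)] For the Normal-Inverse-Wishart base measure with $a>d+2$, condition (iii$'$) holds whenever $\E_{f_0}Y^2<\infty$. Under (i), the conclusion of Theorem \ref{thm:main}(b) then holds.
\item[(c)] Condition (i) holds if $\G_0$ has full support and $f_0$ is bounded with compact support.
\end{itemize}
\end{theorem}

By (a), the predictive mean of any bounded function of $Y$ converges in $L^1(p_0)$. So if the true response lies in a known bounded interval, clipping $Y$ to that interval inside the predictive mean gives an $L^1(p_0)$-consistent estimate of $m_0$ under (i) alone.

\subsection{Example: Multinomial Model}

Here the hypotheses of HBP need no strengthening. Only the mode of convergence changes.

\begin{theorem}\label{thm:multinomial}
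In the multinomial model with any base measure, (i) implies that almost surely
\[
\sum_y\int|\hat f_n(y\g x)-f_0(y\g x)|\,p_0(x)\,dx\longrightarrow0 .
\]
Condition (i) holds if $\G_0$ has full support and $p_0$ is bounded with compact support.
\end{theorem}

The class probabilities need not be continuous.

\section{Conclusions and Future Work}\label{sec:conclusions}

The pointwise theorem of HBP is false, and Theorem \ref{thm:main} is a replacement rather than a proof of it. The replacement keeps the pointwise conclusion under (iii$'$) and, for continuous covariates, (iv). It gives convergence in measure under (iii$'$) and (v).

Two questions are not settled here. Condition (iv) excludes the usual base measures, which allow arbitrarily small bandwidths, and we do not know whether those particular priors give pointwise convergence at continuity points of $f_0$. We have also not verified (iii$'$) for the two diagonal base measures that HBP propose in the Gaussian model, or for their Poisson model with Gaussian coefficients. Theorem \ref{thm:l1} covers those priors, but gives convergence only for bounded functions of the response.

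\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}
\renewcommand{\thesubsection}{A-\arabic{subsection}}
\setcounter{subsection}{0}
\renewcommand{\thetheorem}{A-\arabic{theorem}}
\setcounter{theorem}{0}
\section*{Appendix}

Let $F_0$ and $F_P$ be the measures with densities $f_0$ and $f_P$, and let $F_n$ be the empirical measure of $D_n$. Let $Q$ be the joint law under the model: $P\sim\Pi$, and given $P$ the $Z_i$ are independent with density $f_P$.

\subsection{Weak Consistency}

\begin{lemma}\label{lem:transfer}
Assume (i). Let $E_n$ be events determined by $(P,D_n)$, with $Q(E_n)\le e^{-cn}$ for some $c>0$ and all large $n$. Then $\Pi(E_n\g D_n)\to0$ almost surely.
\end{lemma}

\begin{proof}
With $R_n(P)=\prod_{i\le n}f_P(Z_i)/f_0(Z_i)$,
\[
\Pi(E_n\g D_n)=\frac{\int\1_{E_n}R_n\,d\Pi}{\int R_n\,d\Pi}.
\]
The numerator has $f_0$-expectation at most $Q(E_n)$. By Markov's inequality and the Borel--Cantelli lemma, it is eventually at most $e^{-cn/2}$. For each $P$ with $\KL(f_0,f_P)<c/2$, the strong law gives $e^{cn/2}R_n(P)\to\infty$ almost surely. These $P$ have positive prior mass. Fubini's theorem and Fatou's lemma therefore give $e^{cn/2}\int R_n\,d\Pi\to\infty$ almost surely.
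\end{proof}

\begin{lemma}\label{lem:weak}
Assume (i). For each bounded measurable $g$, $\int g\hat f_n\to\int gf_0$ almost surely.
\end{lemma}

\begin{proof}
Take $|g|\le1$ and $\eta>0$, and let $E_n=\{|\int g\,dF_P-\int g\,dF_n|>\eta\}$. By (\ref{eq:hoeffding}), applied given $P$, Lemma \ref{lem:transfer} applies to $E_n$. Since
\[
\Big|\int g\hat f_n-\int g\,dF_n\Big|\le\eta+2\,\Pi(E_n\g D_n)
\]
and $\eta$ is arbitrary, the strong law completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:l1}}

The first inequality is Jensen's. For the limit, we attach to each $P$ a set $A_P$ on which $F_0-F_P$ nearly attains the total variation distance, and we show that $F_n(A_P)$ is close to both $F_0(A_P)$ and $F_P(A_P)$.

Let $V\ge1$ bound the VC dimension in (v). Fix $\eta\in(0,1)$, take $n$ large, and put
\[
\delta=\frac{\eta^2}{200V},\qquad J=\Big\lfloor\frac{\delta n}{\log n}\Big\rfloor,\qquad
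u_P=\sum_{j\le J}w_jk_{\theta_j^*},\qquad r_P=\sum_{j>J}w_j .
\]

\paragraph{The set.}
Let $A_P$ consist of the points $z$ at which fewer than $n$ of the inequalities
\begin{equation}\label{eq:count}
w_jk_{\theta_j^*}(z)\ge\frac ln\,f_0(z),\qquad1\le j\le J,\quad1\le l\le n,
\end{equation}
hold. Let $c_j$ be the number that hold for a given $j$. Then $w_jk_{\theta_j^*}\ge c_jf_0/n$, and if $c_j<n$ then also $w_jk_{\theta_j^*}<(c_j+1)f_0/n$. Summing over $j$ gives
\[
u_P\ge f_0\ \text{ off }A_P,\qquad u_P\le(1+J/n)f_0\ \text{ on }A_P .
\]
Since $f_P-u_P$ is nonnegative with integral $r_P$, it follows that
\begin{equation}\label{eq:scheffe}
\tfrac12\|f_P-f_0\|_1=\int_{A_P}(f_0-f_P)^+\le F_0(A_P)-F_P(A_P)+J/n+r_P .
\end{equation}

\paragraph{Comparison with $F_0$.}
Fix points $z_1,\dots,z_n$. By (\ref{eq:count}), the subset that $A_P$ cuts out from them is determined by the subsets that $J$ members of the class in (v) cut out from the $n^2$ points $(z_i,\,lf_0(z_i)/n)$. By Sauer's lemma, the number of possibilities is at most
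\[
(n^2+1)^{VJ}\le n^{3VJ}\le e^{3V\delta n}\le e^{n\eta^2/64}.
\]
By (\ref{eq:vc}) and the Borel--Cantelli lemma, almost surely for all large $n$,
\begin{equation}\label{eq:uniform}
\sup_P|F_n(A_P)-F_0(A_P)|\le\eta .
\end{equation}

\paragraph{Comparison with $F_P$.}
Let
\[
E_n=\{|F_n(A_P)-F_P(A_P)|>\eta\}\cup\{r_P>\eta\}.
\]
Given the stick-breaking variables, $A_P$ is a fixed set. So the first event has $Q$-probability at most $2e^{-n\eta^2/2}$, by (\ref{eq:hoeffding}). Next, $-\log r_P=-\sum_{j\le J}\log(1-v_j)$ is a sum of $J$ independent exponential variables of rate $\alpha$. Its density at $t$ is at most $\alpha^Jt^{J-1}/(J-1)!$, so
\[
Q(r_P>\eta)\le\frac{(\alpha\log(1/\eta))^J}{J!}=e^{-(\delta+o(1))n}.
\]
Lemma \ref{lem:transfer} now gives $\Pi(E_n\g D_n)\to0$.

For large $n$ and outside $E_n$, (\ref{eq:scheffe}) and (\ref{eq:uniform}) give $\|f_P-f_0\|_1\le8\eta$. Hence $\limsup_n\E_\Pi[\|f_P-f_0\|_1\g D_n]\le8\eta$ almost surely. Let $\eta\downarrow0$ along a sequence. \qed

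\subsection{Proof of Theorem \ref{thm:main}}

By (\ref{eq:lo}) and (iii$'$),
\[
\int_\C\int|y|^{1+\epsilon}\hat f_n=\int M\,d\bar P_n\le\frac{\alpha\int M\,d\G_0+\sum_{i\le n}b(Z_i)}{\alpha+n}.
\]
By the strong law, the right side is almost surely bounded by some finite $L$ for all $n\ge0$. Apply Lemma \ref{lem:weak} to $\1_\C(x)\min\{|y|^{1+\epsilon},T\}$ for $T=1,2,\dots$. This shows that $\int_\C\int|y|^{1+\epsilon}f_0\le L$ as well. Therefore
\begin{equation}\label{eq:tail}
\int_\C\int_{|y|>T}|y|\,(\hat f_n+f_0)\le2LT^{-\epsilon}\qquad\text{for all }n\text{ and }T>0.
\end{equation}
Note also that the set $\{\hat p_n=0\}$ does not depend on $n$, because $\bar P_n$ and $\G_0$ have the same null sets.

\paragraph{Part (a).}
Fix a measurable $U\subseteq\C$. Apply Lemma \ref{lem:weak} to $\1_U(x)$ and to $\1_U(x)\,y\,\1\{|y|\le T\}$, and use (\ref{eq:tail}). Almost surely,
\begin{equation}\label{eq:local}
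\int_U\hat p_n\to\int_Up_0,\qquad\int_U\hat q_n\to\int_Uq_0 .
\end{equation}
For categorical covariates, take $U=\{x\}$.

Otherwise, given $\eta>0$, choose a ball $U\subseteq\C$ around $x$ on which every function in (iv) is within $\eta$ of its value at $x$. Integrate over $\theta$ against $\bar P_n$. The cases $g=1$ and $g=|y|$ show that $\hat p_n(x)$ and $\int|y|\hat f_n(x,y)\,dy$ are finite. Moreover, each of $\hat p_n,\hat q_n,p_0,q_0$ has its value at $x$ within $\eta$ of its average over $U$. Use (\ref{eq:local}), and let $\eta\downarrow0$ along a sequence.

In both cases $\hat q_n(x)\to q_0(x)$ and $\hat p_n(x)\to p_0(x)>0$. In particular $\hat p_n(x)$ is positive for large $n$, and hence for every $n$. This proves (a).

\paragraph{Part (b).}
We have $\|\hat p_n-p_0\|_1\le\|\hat f_n-f_0\|_1$ and, by (\ref{eq:tail}),
\[
\int_\C|\hat q_n-q_0|\le T\|\hat f_n-f_0\|_1+2LT^{-\epsilon}.
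\]
By Theorem \ref{thm:l1}, $\hat p_n\to p_0$ and $\hat q_n\to q_0$ in $L^1(\C)$. So the fixed set $\{\hat p_n=0\}$ is $p_0$-null, and the moment bound gives existence almost everywhere. Both sequences converge in measure with respect to $p_0(x)\,dx$ on $\C$. Since $p_0>0$ almost everywhere for that measure, so does their ratio. \qed

\subsection{Proofs for the Examples}\label{app:examples}

\paragraph{Condition (v).}
The Gaussian and multinomial kernels are given by formulas of the kind described in Section \ref{sec:background}. The Poisson kernel is such a formula divided by $y!$. The change of coordinates $(z,t)\mapsto(z,y!\,t)$ removes that factor and does not depend on the parameters. So (v) holds in all three models.

\paragraph{Condition (i).}
One lemma covers every remaining case.

\begin{lemma}\label{lem:kl}
Let $k_\theta(z)$ be positive and jointly continuous. Let $f_0$ be bounded and vanish outside a compact set $\mathcal K$. If $f_0$ is an $L^1$ limit of finite mixtures of kernels with parameters in the support of $\G_0$, then (i) holds.
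\end{lemma}

\begin{proof}
Fix $\theta_0$ in the support, and let $c=\min_{\mathcal K}k_{\theta_0}>0$. For small $\eta>0$, choose such a mixture $u$ with $\|u-f_0\|_1<\eta$, and put $h=(1-\eta)u+\eta k_{\theta_0}$. Then $\|h-f_0\|_1<3\eta$ and $f_0/h\le R:=\|f_0\|_\infty/(c\eta)$. Since $r\log r\le(r-1)(1+\log r)$ for $r\ge1$,
\[
\KL(f_0,h)\le\int(f_0-h)^+(1+\log R)\le3\eta(1+\log R).
\]
Write $h=\sum_ja_jk_{\theta_j}$ with distinct $\theta_j$ and $a_j>0$. Choose disjoint neighborhoods $U_j$ of the $\theta_j$ such that $k_\theta\ge(1-\eta)k_{\theta_j}$ on $\mathcal K$ for $\theta\in U_j$. By (\ref{eq:support}), with positive probability $P(U_j)>(1-\eta)a_j$ for all $j$. On that event $f_P\ge(1-\eta)^2h$ on $\mathcal K$, so
\[
\KL(f_0,f_P)\le3\eta(1+\log R)-2\log(1-\eta).
\]
The right side tends to zero with $\eta$.
\end{proof}

Every density on Euclidean space is an $L^1$ limit of finite mixtures of spherical Gaussians: convolve with a narrow Gaussian and discretize the mixing measure. Taking all slopes to be zero, Lemma \ref{lem:kl} gives Theorem \ref{thm:gaussian}(c).

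In the multinomial model, $f_0$ is a convex combination of densities of the form $p(x)\1\{y=c\}$. Approximate $p$ by a Gaussian mixture, set the slopes to zero, and send the intercept of class $c$ to infinity. This gives the last assertion of Theorem \ref{thm:multinomial}.

In Example 2, $f_0$ is a convex combination of the four densities $\1_I(x)\1\{y=c\}$, with $I=[-1,0]$ or $[0,1]$ and $c\in\{0,1\}$. Approximate $\1_I$ by a Gaussian mixture $u$. Set $\beta_0=0$, which lies in the support, and choose the sign of $\beta_1$ to favor class $c$ on $I$. The $L^1$ error is at most
\[
\|u-\1_I\|_1+2\int_0^1\frac{dx}{1+e^{|\beta_1|x}},
\]
which can be made arbitrarily small. So (i) holds, and the proof of Theorem \ref{thm:false} is complete.

\paragraph{Conditional densities.}
The triangle inequality gives
\[
p_0(x)\,|\hat f_n(y\g x)-f_0(y\g x)|\le|p_0(x)-\hat p_n(x)|\,\hat f_n(y\g x)+|\hat f_n(x,y)-f_0(x,y)| .
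\]
The right side has integral at most $2\|\hat f_n-f_0\|_1$. Theorem \ref{thm:l1} therefore gives Theorem \ref{thm:gaussian}(a) and the first assertion of Theorem \ref{thm:multinomial}.

\paragraph{The Normal-Inverse-Wishart base measure.}
Take $\epsilon=1$, so that $M(\theta)\le\mu_y^2+\Sigma_{yy}$. This has finite prior mean because $a>d+2$. After $s\ge1$ observations, the conjugate update gives parameters $\nu+s$, $a+s$, $\lambda'$ and $\Psi'$, where
\[
\Psi'_{yy}+(\nu+s)(\lambda'_y)^2=\Psi_{yy}+\nu\lambda_y^2+\sum_{i\le s}y_i^2=:W .
\]
The posterior mean of $\mu_y^2+\Sigma_{yy}$ is
\[
(\lambda'_y)^2+\Big(1+\frac1{\nu+s}\Big)\frac{\Psi'_{yy}}{a+s-d-2}\le\frac{2W}s .
\]
Thus (iii$'$) holds with $b(z)=2(\Psi_{yy}+\nu\lambda_y^2+y^2)$. This proves Theorem \ref{thm:gaussian}(b). \qed

\end{document}
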